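\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\boldsymbol{\chi}}
\newcommand{\one}{\mathds{1}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}

\title{Left truncation makes functional relative error regression robust:\\ minimax rates with corrupted responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With complete data, no uniformly consistent nonparametric regression estimator has a bounded sensitivity curve. We show that left truncation removes this obstacle. We consider relative error regression on a functional covariate under independent left truncation and right censoring, where $n$ subjects are enrolled, $k$ are followed up, and an adversary replaces $m$ responses. We determine the minimax error up to constants for every covariate law, every law of the entry times and all $(n,k,m)$. When the entry times are well spread, it is the clean complete-data rate for $n$ observations plus the dimension-free terms $k^{-1/2}+m/k$. For curves with exponentially small ball probabilities, a fraction $\epsilon$ of outliers then costs $\epsilon$, against a negative power of $\log(1/\epsilon)$ with complete data. Bounded influence is attainable if and only if the support of the entry times covers the range of the lifetimes.
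\end{abstract}

\section{Introduction}\label{sec1}

In functional data analysis each subject carries a curve $\X$, regarded as a random element of a semi-metric space $(\mathcal F,d)$. Nonparametric regression at a curve $x$ is governed by the small ball probability $\phi(h)=\mathbb P(d(\X,x)\le h)$, which is often exponentially small \cite{FV}. When the response is a lifetime $Y>0$, a common target is the minimizer of the mean squared relative error. By Park and Stefanski \cite{PS} it equals
\begin{equation}\label{target}
r(x)=\frac{r_1(x)}{r_2(x)},\qquad r_\ell(x)=\mathbb E[Y^{-\ell}\mid\X=x].
\end{equation}
Kernel estimators of \eqref{target} were studied in \cite{Jones} for a real covariate, in \cite{Dem} for a functional one, and in \cite{Alt,Fet} for truncated or censored responses. Boucetta, Guessoum and Ould-Sa\"id \cite{BGO} treat left truncated and right censored (LTRC) data, with truncation and censoring independent of $(\X,Y)$. They obtain the complete-data rate, and they examine robustness numerically through the empirical influence function of an outlying response.

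Resistance to outliers is the motivation of this literature, but it faces an obstacle that no choice of loss removes. A local estimator uses about $n\phi(h)$ responses, so a vanishing fraction of the sample controls its value. For Lipschitz regression in dimension $q$, Zhao and Wan \cite{ZW} prove that $m$ corrupted responses force a uniform error of order $(m/n)^{1/(q+1)}$ on every estimator. One would expect incomplete observation to make matters worse, as censoring does for breakdown points \cite{SY}.

The purpose of this paper is to find how robust an estimator can be in the model of \cite{BGO}. The answer is that truncation helps. Suppose that the covariates and entry times of $n$ subjects are known, that the responses of $k$ of them are recorded, and that $m$ of these responses are arbitrary. If $r_1$ and $r_2$ are $\beta$-H\"older, the minimax error, capped at a constant, has order
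\begin{align}
&\inf_{h>0}\Big\{h^\beta+\frac1{\sqrt{k\phi(h)}}+\frac m{k\phi(h)}\Big\}&&\text{without truncation,}\label{intro1}\\
&\inf_{h>0}\Big\{h^\beta+\frac1{\sqrt{n\phi(h)}}\Big\}+\frac1{\sqrt k}+\frac mk&&\text{with well spread entry times.}\label{intro2}
\end{align}
In \eqref{intro2} the responses escape the curse of dimensionality. The reason is that a subject who enters at time $t$ has survived until $t$, whatever response is later recorded. The entry times therefore reveal how survival varies with the covariate. The responses are needed only for one marginal survival curve, to which they all contribute.

Both formulas are cases of our main result, Theorem~\ref{th2}, which gives the minimax error for every law of the entry times. It leads to a necessary and sufficient condition for \eqref{intro2}, and to the order of the smallest asymptotic bias. We also characterize when bounded influence is possible.

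That entry times carry information is known. When their law is uniform, regression models can be fitted without follow-up \cite{Kei,Chan}. When it is unknown, Huang and Qin \cite{HQ} and Wu et al.\ \cite{Wu} use a pairwise likelihood of the entry times to gain efficiency in the additive hazards and Cox models. These are the closest works, and our identity \eqref{key} is the one behind their likelihood. In linear regression, Diakonikolas et al.\ \cite{DGK} show that clean covariates improve the rate under corrupted responses. To our knowledge, neither the robustness created by truncation nor the rates below have been described before.

The paper is arranged as follows. Section~\ref{sec2} presents the model and Section~\ref{sec3} the estimators. Sections~\ref{sec4} and~\ref{sec5} give the pointwise and uniform results. Section~\ref{sec6} deals with the influence function, and Section~\ref{sec7} contains the proofs.

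\section{LTRC model}\label{sec2}

Let $(\mathcal F,d)$ be separable, let $\mu$ be the law of $\X$, and let $B(x,h)$ be the closed ball, so that $\phi(h)=\mu(B(x,h))$. The lifetime $Y$ has law $F$ on $[a,b]$, where $0<a<b<\infty$. The entry time $T\ge0$ and the censoring time $S\in(0,\infty]$ may depend on each other, but $(T,S)$ is independent of $(\X,Y)$. No law is assumed continuous.

Put $Z=\min(Y,S)$ and $\delta=\one\{Y\le S\}$. A subject is enrolled if $T\le Z$, an event of probability $\alpha$. We write $\mathbb P$ for the population law, $\bP$ for the law given enrolment, and $\bL$ for the law of $T$ under $\bP$. Let
\[
Q(t)=\mathbb P(Y\ge t),\qquad w(y)=\mathbb P(T\le y\le S).
\]
We assume throughout that, for a known $c_0>0$,
\begin{equation}\label{pos}
Q(b)\ge c_0\qquad\text{and}\qquad w(y)\ge c_0\quad\text{for }a\le y\le b.
\end{equation}
Then $\bL([0,a])\ge c_0$. The functions $C(y)=\bP(T\le y\le Z)$ and $H(y)=\bP(Z\le y,\delta=1)$ satisfy, on $[a,b]$,
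\[
C=wQ/\alpha\ge c_0^2,\qquad dH=C\,d\Lambda,\qquad\text{where }d\Lambda=dF/Q.
\]

\begin{remark}
Condition \eqref{pos} corresponds to the support conditions of \cite{BGO}. There, some subjects enter before any death can occur, and the product-limit estimators are controlled up to a time $b$ below the upper endpoint of $Z$. We make this horizon explicit: longer lifetimes are replaced by $b$, and subjects entering after $b$ are ignored. This leaves $r(x)$ unchanged if lifetimes at $x$ do not exceed $b$. Otherwise the target is that of the restricted lifetime.
\end{remark}

Enrolment means $Y\ge T$ and $S\ge T$. Hence, under $\bP$ and given $T=t$, the pair $(\X,Y)$ is independent of $S$ and has law $\mathbb P(\cdot\mid Y\ge t)$. Let $F_B$ be the population law of $Y$ given $\X\in B$, and let $Q_B(t)=F_B([t,b])$. It follows that
\begin{equation}\label{key}
\bP(\X\in B\mid T=t)=\mu(B)\,\frac{Q_B(t)}{Q(t)}.
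\end{equation}
The right side equals $\mu(B)$ for $t\le a$.

Take $n$ independent subjects from $\bP$. We observe the \emph{baseline data} $(\X_i,T_i)$ for $i\le n$, and the \emph{responses} $(Z_i,\delta_i)$ for $i\le k$, where $1\le k\le n$. An \emph{$m$-corruption}, $0\le m\le k$, is any rule that replaces at most $m$ responses by arbitrary values. It may be randomized, and it may depend on the model and on the whole sample.

\section{Construction of the estimator}\label{sec3}

A recorded death outside $[\max(a,T_i),b]$ is impossible, and we reset its indicator to $0$. From the recorded responses define
\[
\widehat H(y)=\frac1k\sum_{i\le k}\delta_i\one\{Z_i\le y\},\qquad
\widehat C(y)=\frac1k\sum_{i\le k}\one\{T_i\le y\le Z_i\},\qquad
\widetilde C=\max(\widehat C,c_0^2),
\]
\[
d\widehat\Lambda=d\widehat H/\widetilde C,\qquad
\widehat Q(t)=\prod_{a\le y<t}\big(1-\widehat\Lambda(\{y\})\big).
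\]
This is the estimator of Tsai, Jewell and Wang \cite{TJW} with a floor on the risk set. It ignores the covariates.

Next choose weights $p_i\ge0$, $i\le n$, that depend only on $T_1,\dots,T_n$, with $p_i=0$ if $T_i\le a$. They define a quadrature rule on $(a,b]$. Its error is the signed measure $\nu_p$ given by
\[
\nu_p((a,y])=y-a-\sum_{i\le n}p_i\one\{T_i\le y\},\qquad
D(p)=\sup_{a\le y\le b}|\nu_p((a,y])|.
\]
We always require $D(p)\le b-a$, which implies $\sum p_i\le2(b-a)$. Let $g_\ell(y)=y^{-\ell}$ and $R_\ell(y)=\int_{(a,y]}g_\ell'\,d\nu_p$. Integrating the identity $g_\ell(y)=g_\ell(a)+\sum_ip_ig'_\ell(T_i)\one\{T_i\le y\}+R_\ell(y)$ gives
\begin{equation}\label{decomp}
\int g_\ell\,dF_B=g_\ell(a)+\sum_{i\le n}p_ig_\ell'(T_i)Q_B(T_i)+\int R_\ell\,dF_B.
\end{equation}

Take $B=B(x,h)$ and $K_i=\one\{\X_i\in B\}$. Let $\widehat\phi$ be the average of $K_i$ over the subjects with $T_i\le a$. We estimate the sum in \eqref{decomp} through \eqref{key}, and the last term by inverse probability weighting:
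\[
\widehat A_\ell=\frac1{\widehat\phi}\sum_{i\le n}p_ig_\ell'(T_i)\widehat Q(T_i)K_i,\qquad
\widehat U_\ell=\frac1{k\widehat\phi}\sum_{i\le k}\delta_iK_iR_\ell(Z_i)\frac{\widehat Q(Z_i)}{\widetilde C(Z_i)}.
\]
Clip $\widehat U_\ell$ to $[-\|R_\ell\|_\infty,\|R_\ell\|_\infty]$, and let $[\cdot]_\ell$ denote clipping to $[b^{-\ell},a^{-\ell}]$. The \emph{entry estimator} and the \emph{combined estimator} are
\[
\widehat r^{\,E}(x)=\frac{[g_1(a)+\widehat A_1]_1}{[g_2(a)+\widehat A_2]_2},\qquad
\widehat r(x)=\frac{[g_1(a)+\widehat A_1+\widehat U_1]_1}{[g_2(a)+\widehat A_2+\widehat U_2]_2}.
\]
Both are set equal to $a$ unless $\widehat\phi$ is defined, is positive, and satisfies
\begin{equation}\label{guard}
\sum_{i\le n}p_iK_i\le6(b-a)\widehat\phi/c_0.
\end{equation}
With $p=0$, the combined estimator is a variant of the estimator of \cite{BGO}. The entry estimator uses the responses only through $\widehat Q$.

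The simplest weights are the \emph{cell weights}. Cut $(a,b]$ into $N$ equal intervals, and share the length of each interval equally among the entry times that it contains. These weights satisfy $D(p)\le b-a$, and $D(p)\le(b-a)/N$ if no interval is empty. Weights of this kind, which avoid estimating a design density, appear in Lewbel and Schennach \cite{LS}.

\section{Pointwise convergence}\label{sec4}

Fix $x\in\mathcal F$. We use the following assumptions.
\begin{itemize}
\item[(A1)] $\phi(h)>0$ for all $h>0$.
\item[(A2)] For some $M>0$ and $0<\beta\le1$, we have $|r_\ell(\chi)-r_\ell(\chi')|\le Md(\chi,\chi')^\beta$ for all $\chi,\chi'$ and $\ell=1,2$.
\item[(A3)] For some $c_1>0$, we have $\bL(I)\ge c_1|I|$ for every interval $I\subset(a,b]$.
\end{itemize}

\begin{remark}
(A1) and (A2) are the usual small ball and H\"older conditions. (A3) holds in the setting of \cite{BGO} when the truncation density is bounded below on $(a,b]$. It is used only in Theorems~\ref{th1} and~\ref{th3}.
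\end{remark}

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and the positive constants $c,c'$ depend only on $a,b,c_0,M$, and on $c_1$ when (A3) is assumed. For a confidence parameter $s\ge1$ put
\[
\eta=\sqrt{\frac sk}+\frac mk,\qquad
\sigma_h=\sqrt{\frac s{n\phi(h)}},\qquad
v_h=\min\Big\{1,\sqrt{\frac s{k\phi(h)}}+\frac m{k\phi(h)}\Big\}.
\]

\begin{theorem}\label{th1}
Assume (A1)--(A3) and use the cell weights with $N=\lceil\sqrt n\rceil$. Let $h>0$ and $s\ge1$. With probability at least $1-e^{-s}-c'e^{-c\sqrt n}$, simultaneously for all $m$ and all $m$-corruptions,
\[
|\widehat r^{\,E}(x)-r(x)|\lesssim h^\beta+\sqrt{\frac s{n\phi(h)}}+\sqrt{\frac sk}+\frac mk.
\]
\end{theorem}

\begin{remark}
For $k=n$, the choice $s=2\log n$ and the Borel--Cantelli lemma give the almost sure rate of \cite{BGO} plus $m/n$. The estimator does not need to know $m$. By contrast, the estimator of \cite{BGO} is a weighted mean of the responses in $B(x,h)$, so changing about $n\phi(h)$ responses moves it to $b$.
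\end{remark}

We now allow an arbitrary law of the entry times. Let $\mathcal P(\mu,\bL)$ be the class of models that satisfy \eqref{pos} and (A2) and have the given $\mu$ and $\bL$. The \emph{minimax error} $\mathcal R$ is the infimum of the $t$ for which some estimator $\widetilde r$ satisfies $\bP(|\widetilde r-r(x)|>t)\le e^{-s}$ for every model in the class and every $m$-corruption.

A \emph{step function} is a finite linear combination of indicators of intervals $(y,y']\subset(a,b]$. Write $V(\Delta)$ for its total variation over $\mathbb R$, and define
\begin{equation}\label{kappa}
\kappa(\sigma,v)=\sup\Big\{\int\Delta(t)\,dt:\ \Delta\ge0\text{ a step function},\ \int\Delta^2d\bL\le\sigma^2,\ V(\Delta)\le v\Big\}.
\end{equation}
Here $\Delta$ stands for a change in the survival curve near $x$. The first constraint hides it from the entry times, and the second hides it from the responses. Finally let
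\[
J(p;\sigma,v)=\sigma\sqrt n\,\|p\|_2+\sigma^2n\|p\|_\infty+vD(p),
\]
which is a convex function of $p$.

\begin{theorem}\label{th2}
Let $\mu$ satisfy (A1), and let $\bL$ be any law on $[0,b]$ with $\bL([0,a])\ge2c_0$. For all $n,k,m$ and all $s\ge3$,
\[
\mathcal R\asymp\inf_{h>0}\big\{h^\beta+\kappa(\sigma_h,v_h)\big\}+\min(1,\eta).
\]
The upper bound is attained by $\widehat r(x)$, with $h$ achieving the infimum within a factor $2$ and $p$ minimizing $J(p;\sigma_h,v_h)$. The lower bound holds already without censoring.
\end{theorem}

The constants do not depend on $\mathcal F,\mu,\bL,n,k,m$ or $s$. Let $l$ be the density of the absolutely continuous part of $\bL$, and put
\[
\mathcal I=\int_a^b\frac{dt}{l(t)},\qquad
\theta=\max\{y'-y:\ a\le y\le y'\le b,\ \bL((y,y'))=0\}.
\]
Thus $\theta$ is the longest gap in the support of the entry times.

\begin{corollary}\label{cor1}
Under the conditions of Theorem~\ref{th2}:
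\begin{itemize}
\item[(i)] If $\theta>0$, then $\mathcal R\asymp\inf_h\{h^\beta+v_h\}$, with constants depending also on $\theta$. This includes complete data.
\item[(ii)] If $\mathcal I<\infty$, then $\mathcal R\asymp\inf_h\{h^\beta+\min(1,\sigma_h)\}+\min(1,\eta)$, with constants depending also on $\mathcal I$.
\item[(iii)] If $\mathcal I=\infty$, the formula in (ii) fails. Indeed, let $\phi(h)$ have order $h^q$ at $0$, with $q>0$, and put $\rho_n=n^{-\beta/(2\beta+q)}$. For $k=n$, $m=\lceil n\rho_n\rceil$ and $s=3$, we have $\mathcal R/\rho_n\to\infty$.
\end{itemize}
\end{corollary}

\begin{table}[ht]
\centering
\caption{Order of the minimax error for fixed $s$, large $k$ and small $\epsilon=m/k$.}\label{tab}
\begin{tabular}{lll}
\toprule
Small ball probability & Complete data & Truncation with $\mathcal I<\infty$\\
\midrule
$\phi(h)$ of order $h^q$ & $k^{-\beta/(2\beta+q)}+\epsilon^{\beta/(\beta+q)}$ & $n^{-\beta/(2\beta+q)}+k^{-1/2}+\epsilon$\\
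$-\log\phi(h)$ of order $h^{-q}$ & $(\log k)^{-\beta/q}+(\log\frac1\epsilon)^{-\beta/q}$ & $(\log n)^{-\beta/q}+k^{-1/2}+\epsilon$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Table~\ref{tab} evaluates (i) and (ii). In its second row, following up $(\log n)^{2\beta/q}$ truncated subjects gives the same rate as $n$ complete observations. There is no contradiction in truncated data doing better. Selection acted on the true lifetimes, so it cannot be imitated from missing or corrupted responses.
\end{remark}

\begin{remark}
All our results also hold for the classical regression $\mathbb E[Y\mid\X=x]$, with (A2) imposed on that function. One uses the single function $g(y)=y$ and takes no ratio. In Lemma~\ref{lem4}(a) the separation becomes $\lambda\int\Delta$, and the rest is unchanged.
\end{remark}

\section{Uniform convergence}\label{sec5}

Let $\mathcal S\subset\mathcal F$ and $h>0$. We replace (A1) by
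\begin{itemize}
\item[(U)] $\phi_{\mathcal S}(h):=\inf_{x\in\mathcal S}\mu(B(x,h))>0$.
\end{itemize}
Choose a maximal subset of $\mathcal S$ whose points are more than $2h$ apart. For $x\in\mathcal S$, let $\widehat r^{\,U}(x)$ be the estimator of Theorem~\ref{th1} evaluated at a point of this subset nearest to $x$.

\begin{theorem}\label{th3}
Assume (U), (A2) and (A3), and let $s\ge1$. With probability at least $1-e^{-s}-c'e^{-c\sqrt n}$, simultaneously for all $m$ and all $m$-corruptions,
\[
\sup_{x\in\mathcal S}|\widehat r^{\,U}(x)-r(x)|\lesssim h^\beta+\sqrt{\frac{s+\log(1/\phi_{\mathcal S}(h))}{n\phi_{\mathcal S}(h)}}+\sqrt{\frac sk}+\frac mk.
\]
\end{theorem}

\begin{remark}
The two response terms are the same as at a single curve. Since the estimator is computed on a net, the Kolmogorov entropy conditions of \cite{FLTV,BGO} are not needed.
\end{remark}

\section{Influence function}\label{sec6}

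\subsection{Effect of one outlier}

For a nonrandomized estimator $\widetilde r$, let
\[
\gamma(\widetilde r)=k\sup|\widetilde r(\mathcal D)-\widetilde r(\mathcal D')|,
\]
where the supremum is over all pairs of data sets that differ in one response. This is the largest value of the standardized sensitivity curve for replacement of a response.

\begin{theorem}\label{th4}
Let $\mu$ and $\bL$ be as in Theorem~\ref{th2}.
\begin{itemize}
\item[(i)] We have $\gamma(\widehat r^{\,E}(x))\lesssim1$ for every $n,k,x,h$ and every choice of weights.
\item[(ii)] Let $0<t\le c\theta$. If $\bP(|\widetilde r-r(x)|>t)\le1/8$ for clean data from every model in $\mathcal P(\mu,\bL)$, then $\gamma(\widetilde r)\gtrsim\theta/\phi((c't)^{1/\beta})$.
\item[(iii)] Suppose that $\phi(h)\to0$ as $h\to0$, and that $k\to\infty$ with $n$. There is a sequence of estimators that is uniformly consistent on $\mathcal P(\mu,\bL)$ and has bounded $\gamma$ if and only if the support of $\bL$ contains $[a,b]$.
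\end{itemize}
\end{theorem}

\subsection{Effect of a fraction of outliers}

The order of the smallest asymptotic bias depends on the entry times only through their longest gap.

\begin{corollary}\label{cor2}
In Theorem~\ref{th2}, fix $s$, and let $k=n\to\infty$ and $m/n\to\epsilon>0$. Then $\liminf\mathcal R$ and $\limsup\mathcal R$ both have order
\[
\epsilon+\inf_{h>0}\big\{h^\beta+\theta\min(1,\epsilon/\phi(h))\big\}.
\]
\end{corollary}

The gain rests on the independence assumed in \cite{BGO} and on correct baseline data. Neither condition can be dropped.

\begin{proposition}\label{prop}
Let $\mu,\bL,s$ be as in Theorem~\ref{th2}. The minimax error is $\gtrsim\inf_h\{h^\beta+v_h\}$ in each of the following cases:
\begin{itemize}
\item[(i)] $T$ may depend on $\X$, while remaining independent of $Y$ given $\X$;
\item[(ii)] $k=n$, and $m$ whole records $(\X_i,T_i,Z_i,\delta_i)$ may be replaced.
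\end{itemize}
\end{proposition}

\section{Proofs}\label{sec7}

We write w.h.p.\ for ``with probability at least $1-e^{-s}/100$''. Since $s\ge1$, the factor $100$ only affects constants. Bernstein's inequality states that independent variables with $|\zeta_i|\le\Gamma$ satisfy
\[
\Big|\sum(\zeta_i-\bE\zeta_i)\Big|\lesssim\Big(s\sum\bE\zeta_i^2\Big)^{1/2}+s\Gamma\qquad\text{w.h.p.}
\]
The DKW inequality \cite{Mas} states that an empirical distribution function based on $k$ observations has uniform error above $z$ with probability at most $2e^{-2kz^2}$.

For a function $\psi$ on $[a,b]$, let $\|\psi\|_V$ be its supremum norm plus its total variation. This norm is submultiplicative. Every finite signed measure $\nu$ on $[a,b]$ satisfies
\begin{equation}\label{parts}
\Big|\int\psi\,d\nu\Big|\le2\|\psi\|_V\sup_y|\nu([a,y])|.
\end{equation}
To see this, write $\psi-\psi(a)$ as the difference of its positive and negative variations, and integrate over their level sets, which are intervals.

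\subsection*{Proof of Theorem \ref{th1}}

The proof rests on \eqref{decomp} and two lemmas, neither of which uses (A3). Put
\[
\widehat\eta=\sup_{[a,b]}|\widehat Q-Q|+\sup_{[a,b]}|\widetilde C-C|.
\]

\begin{lemma}\label{lem1}
For any data set, changing one response changes $\widehat Q$ and $\widetilde C$ by $\lesssim1/k$ uniformly. With probability at least $1-e^{-s}/4$, we have $\widehat\eta\lesssim\eta$ for all $m$ and all $m$-corruptions.
\end{lemma}

\begin{proof}
One change moves $\widetilde C$ by at most $1/k$ uniformly, and $\widehat H$ by at most $2/k$ in total variation. It therefore moves $\widehat\Lambda$ by at most $(2c_0^{-2}+c_0^{-4})/k$ in total variation. The jumps of $\widehat\Lambda$ lie in $[0,1]$, and $|\prod(1-z_j)-\prod(1-z_j')|\le\sum|z_j-z_j'|$ for such numbers. This proves the first claim and reduces the second to $m=0$.

For clean data $T_i\le Z_i$, so $\widehat C(y)=k^{-1}\sum_i(\one\{T_i\le y\}-\one\{Z_i<y\})$. Three applications of the DKW inequality give $\|\widehat C-C\|_\infty+\|\widehat H-H\|_\infty\lesssim\sqrt{s/k}$ with the required probability. Also $|\widetilde C-C|\le|\widehat C-C|$ on $[a,b]$, because $C\ge c_0^2$. The Duhamel equation \cite{GJ} reads
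\[
Q(t)-\widehat Q(t)=\int_{[a,t)}\widehat Q(y)\frac{Q(t)}{Q(y+)}
\left\{\frac{d(\widehat H-H)(y)}{C(y)}+\Big(\frac1{\widetilde C(y)}-\frac1{C(y)}\Big)d\widehat H(y)\right\},
\]
the measure in braces being $\widehat\Lambda-\Lambda$. The two factors before the braces are monotone in $y$ and lie in $[0,1]$. The function $C$ has variation at most $2$, so $\|1/C\|_V\lesssim1$. Hence the first term is $\lesssim\|\widehat H-H\|_\infty$ by \eqref{parts}. The second is at most $c_0^{-4}\|\widehat C-C\|_\infty$.
\end{proof}

\begin{lemma}\label{lem2}
Assume (A1) and (A2), and take any weights as in Section~\ref{sec3}. With probability at least $1-e^{-s}/4$,
\begin{align*}
|\widehat r^{\,E}(x)-r(x)|&\lesssim h^\beta+\widehat\eta+\sigma_h+J(p;\sigma_h,1)&&\text{for arbitrary recorded responses},\\
|\widehat r(x)-r(x)|&\lesssim h^\beta+\widehat\eta+\sigma_h+J(p;\sigma_h,v_h)&&\text{for all $m$-corruptions}.
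\end{align*}
\end{lemma}

\begin{proof}
Write $\phi,\sigma,v$ for $\phi(h),\sigma_h,v_h$. Put $J_0=J(p;\sigma,0)$ and $\mathcal T=(T_1,\dots,T_n)$. The errors are bounded by a constant, so we may suppose that $\sigma+J_0$ is below a small constant. The ratio is Lipschitz on $[b^{-1},a^{-1}]\times[b^{-2},a^{-2}]$, and $|\int g_\ell\,dF_B-r_\ell(x)|\le Mh^\beta$. It therefore suffices to control the estimates of the last two terms of \eqref{decomp}.

\emph{The normalization.} By \eqref{key}, $\widehat\phi$ is the ratio of two binomial variables with means $n\phi\bL([0,a])$ and $n\bL([0,a])$. Bernstein's inequality, applied to each, gives $|\widehat\phi/\phi-1|\lesssim\sigma$. In particular $\widehat\phi\ge\phi/2$.

\emph{The entry term.} Given $\mathcal T$, the $K_i$ are independent Bernoulli variables with means $\phi Q_B(T_i)/Q(T_i)\le\phi/c_0$. For a fixed function $\psi$ bounded by a constant, Bernstein's inequality gives w.h.p.
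\[
\Big|\frac1\phi\sum_ip_i\psi(T_i)K_i-\sum_ip_i\psi(T_i)\frac{Q_B(T_i)}{Q(T_i)}\Big|
\lesssim\sqrt{\frac s\phi}\,\|p\|_2+\frac s\phi\|p\|_\infty=J_0.
\]
Taking $\psi=1$ gives $\sum p_iK_i\le3(b-a)\phi/c_0$, so \eqref{guard} holds. By \eqref{guard}, replacing $\widehat Q$ by $Q$ changes $\widehat A_\ell$ by $\lesssim\widehat\eta$. Taking $\psi=g_\ell'Q$ then gives
\[
\Big|\widehat A_\ell-\sum_ip_ig_\ell'(T_i)Q_B(T_i)\Big|\lesssim\widehat\eta+\sigma+J_0.
\]

\emph{The remainder.} By \eqref{parts}, $\|R_\ell\|_\infty\lesssim D(p)$. This proves the first bound. Because $\widehat U_\ell$ is clipped, it also proves the second when $v=1$.

Let $v<1$, so that $s\le k\phi$. Then $\sum_{i\le k}K_i\lesssim k\phi$ w.h.p. Put $W=Q/C$ and $\widehat W=\widehat Q/\widetilde C$. Both are at most $c_0^{-2}$, and they differ by $\lesssim\widehat\eta$. Let
\[
U_\ell=\frac1{k\phi}\sum_{i\le k}\delta_iK_iR_\ell(Z_i)W(Z_i)
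\]
be computed from the true responses. We pass from the unclipped $\widehat U_\ell$ to $U_\ell$ in three steps: restore the $m$ responses while keeping the function $\widehat W$, replace $\widehat W$ by $W$, and replace $\widehat\phi$ by $\phi$. The total change is $\lesssim D(p)\{m/(k\phi)+\widehat\eta+\sigma\}$.

Given $\mathcal T$, the function $R_\ell$ is fixed. Bernstein's inequality gives $|U_\ell-\bE[U_\ell\mid\mathcal T]|\lesssim D(p)\sqrt{s/(k\phi)}$ w.h.p. To find the conditional mean, put
\[
G(y)=\frac1k\sum_{i\le k}\one\{T_i\le y\}\frac{\bP(S\ge y\mid T=T_i)}{Q(T_i)}.
\]
Let $\overline C=\bE[\widehat C\mid\mathcal T]$, with $\widehat C$ computed from the true responses. The conditional law described before \eqref{key} gives $\overline C=GQ$ and
\[
\bE[U_\ell\mid\mathcal T]=\int R_\ell WG\,dF_B=\int R_\ell\,\frac{\overline C}{C}\,dF_B.
\]
The DKW inequality gives $\bP(\|\widehat C-C\|_\infty>z)\le4e^{-kz^2/2}$, whence $\bE\exp(k\|\widehat C-C\|_\infty^2/4)\le5$. By Jensen's inequality the same bound holds for $\overline C$. So $\|\overline C-C\|_\infty\lesssim\sqrt{s/k}\le v$ w.h.p.

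Altogether $|\widehat U_\ell-\int R_\ell\,dF_B|\lesssim vD(p)+\widehat\eta+\sigma$, and clipping does not increase this error. We used nine events, each holding w.h.p.
\end{proof}

Now assume (A3). By Chernoff's bound and a union bound, with probability at least $1-c'e^{-c\sqrt n}$ every cell contains at least $c_1n(b-a)/(2N)$ entry times. On this event
\begin{equation}\label{cells}
\|p\|_\infty\le\frac2{c_1n},\qquad D(p)\le\frac{b-a}{\sqrt n},\qquad\text{and so}\qquad J(p;\sigma_h,1)\lesssim\sigma_h+\sigma_h^2.
\end{equation}
The term $\sigma_h^2$ can be dropped because the error is bounded. Lemmas~\ref{lem1} and~\ref{lem2} give Theorem~\ref{th1}. \hfill$\square$

\subsection*{Proof of Theorem \ref{th2}}

Let $\rho=\inf_h\{h^\beta+\kappa(\sigma_h,v_h)\}$. The function $\min(\sigma,v/2)\one_{(a,b]}$ is admissible in \eqref{kappa}, and every admissible function is at most $v/2$. Since $v_h\ge\min(1,\sigma_h)$, we get
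\begin{equation}\label{trivial}
\tfrac12(b-a)\min(1,\sigma_h)\le\kappa(\sigma_h,v_h)\le\tfrac12(b-a)v_h.
\end{equation}
In particular $\rho>0$.

\paragraph{Upper bound.} We first turn \eqref{kappa} into a quadrature rule. The argument follows Donoho's duality between moduli of continuity and affine estimators \cite{Don}. For $f$ on $(a,b]$, let $\|f\|$ be its norm in $L^2(\bL)$, and put $D_{\bL}(f)=\sup_{a\le y\le b}|y-a-\int_{(a,y]}f\,d\bL|$.

\begin{lemma}\label{lem3}
Let $\sigma>0$, $0<v\le1$ and $\kappa=\kappa(\sigma,v)$. There is $f\ge0$ with
\[
\sigma\|f\|\le\kappa,\qquad\sigma^2\|f\|_\infty\le\kappa,\qquad vD_{\bL}(f)\le3\kappa.
\]
\end{lemma}

\begin{proof}
The set $\mathcal C=\{f\ge0:\|f\|\le\kappa/\sigma\}$ is convex and weakly compact. Let $\mathcal G$ be the convex set of step functions of either sign with $V(\Delta)\le v$. For $\Delta\in\mathcal G$, the function $\Delta_+/(1+\|\Delta_+\|/\sigma)$ is admissible in \eqref{kappa}. Hence
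\[
\min_{f\in\mathcal C}\Big\{\int\Delta\,dt-\int\Delta f\,d\bL\Big\}=\int\Delta\,dt-\frac\kappa\sigma\|\Delta_+\|\le\kappa.
\]
The expression in braces is affine in each argument and weakly continuous in $f$. For such a function, with $\mathcal C$ compact, the minimax theorem \cite{Fan} gives $\min_{\mathcal C}\sup_{\mathcal G}=\sup_{\mathcal G}\min_{\mathcal C}$. So one $f_0\in\mathcal C$ makes the expression at most $\kappa$ for all $\Delta\in\mathcal G$. Taking $\Delta=\pm(v/2)\one_{(a,y]}$ gives $vD_{\bL}(f_0)\le2\kappa$.

Let $f=f_0\one\{f_0\le\kappa/\sigma^2\}$. Then $\int(f_0-f)\,d\bL\le\sigma^2\|f_0\|^2/\kappa\le\kappa$, and the claim follows.
\end{proof}

Fix $h$ as in the theorem. Apply Lemma~\ref{lem3} with $(\sigma,v)=(\sigma_h,v_h)$, and set $f=0$ on $[0,a]$. We bound $J$ at $p_i^*=f(T_i)/n$, using $s\le n\sigma^2$ repeatedly.

First, $\sigma^2n\|p^*\|_\infty\le\kappa$. Next, the variables $\zeta_i=\sigma^4f(T_i)^2/\kappa^2$ lie in $[0,1]$ and have mean at most $\sigma^2$. Thus $\bE\exp(\sum\zeta_i)\le\exp(2n\sigma^2)$. With probability at least $1-e^{-2s}$ we therefore have $\sum\zeta_i\le4n\sigma^2$, that is, $\sigma\sqrt n\|p^*\|_2\le2\kappa$.

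Finally, $D(p^*)\le D_{\bL}(f)+\Gamma/n$, where
\[
\Gamma=\sup_y\Big|\sum_{i\le n}\Big(f(T_i)\one\{T_i\le y\}-\int_{(a,y]}f\,d\bL\Big)\Big|.
\]
Symmetrize with independent random signs $e_i$. Given the $T_i$, the symmetrized sums are partial sums of independent symmetric variables, so L\'evy's maximal inequality applies (see \cite{VW} for both steps). For $0<2z\|f\|_\infty\le1$ this gives
\[
\bE e^{z\Gamma}\le2\,\bE\exp\Big(2z\Big|\sum e_if(T_i)\Big|\Big)\le4\exp(4nz^2\|f\|^2),
\]
where we used $\cosh y\le1+y^2$ on $[-1,1]$. If $f=0$ the bound is trivial. The choice $z=s/(2n\kappa)$ is allowed and makes the right side at most $4e^s$. Hence $\bP(\Gamma>6n\kappa)\le4e^{-2s}$.

Thus $J(p^*;\sigma,v)\le12\kappa$ outside an event of probability $5e^{-2s}\le e^{-s}/2$. Let $p$ be the minimizer of $J$ of least Euclidean norm. It obeys the same bound. It also has $D(p)\le b-a$, because $J(0;\sigma,v)=v(b-a)$. By Lemmas~\ref{lem1} and~\ref{lem2}, with probability at least $1-e^{-s}$ the error is $\lesssim h^\beta+\eta+\sigma+\kappa$. Since the error is bounded, $\eta$ and $\sigma$ may be capped at $1$. The upper bound now follows from \eqref{trivial}.

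\paragraph{Lower bound.} Fix $v\in(0,1]$ and a nonzero step function $\Delta\ge0$ with $V(\Delta)\le v$. We use one of two profiles:
\begin{itemize}
\item \emph{local}: $u=(1-d(\cdot,x)/h)_+$, $B=B(x,h)$ and $\phi=\phi(h)$, where $\int\Delta\le h^\beta$;
\item \emph{global}: $u=1$, $B=\mathcal F$ and $\phi=1$.
\end{itemize}
Put $\omega=a^2/(3b^2)$. Below, $\mathrm{KL}$ denotes the Kullback--Leibler divergence of model $1$ with respect to model $0$. It is at most the chi-square divergence.

\begin{lemma}\label{lem4}
For every sufficiently small constant $\lambda>0$, there are two models in $\mathcal P(\mu,\bL)$, both with $S=\infty$, such that:
\begin{itemize}
\item[(a)] $r^{(1)}(x)-r^{(0)}(x)\ge\lambda\omega\int\Delta$;
\item[(b)] the observed laws of $(\X,T)$ have $\mathrm{KL}\le4\lambda^2\operatorname{Var}_\mu(u)\int\Delta^2d\bL$, and $\bP(\X\in B)\le2\phi$ in both models;
\item[(c)] the observed conditional laws of $Y$ given $(\X,T)$ agree if $\X\notin B$, and otherwise have a likelihood ratio within $3\lambda v/\omega$ of $1$.
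\end{itemize}
\end{lemma}

\begin{proof}
Let $\xi$ be the finitely supported signed measure on $[a,b]$ with $\xi([t,\infty))=\Delta(t)$ for all $t$. It has total mass $0$ and total variation $V(\Delta)$. Let $F_0$ be $\omega|\xi|/v$ plus an atom at $b$ that brings the mass to $1$. In model $j\in\{0,1\}$, the covariate has law $\mu$ and
\[
F_j(\cdot\mid\chi)=F_0+j\lambda u(\chi)\xi.
\]
The density of $F_1(\cdot\mid\chi)$ with respect to $F_0$ is within $\lambda v/\omega$ of $1$. For $\lambda\le\omega/3$ it is therefore a probability density, and conditioning on $Y\ge t$ gives (c).

Let $Q_0(t)=F_0([t,b])$ and $\bar u=\int u\,d\mu$. The conditional and marginal survival functions are
\[
Q_j(t\mid\chi)=Q_0(t)+j\lambda u(\chi)\Delta(t),\qquad Q_j(t)=Q_0(t)+j\lambda\bar u\Delta(t).
\]
They are at least $1-\omega\ge1/2\ge c_0$ on $[0,b]$. Give $T$ the population law $\alpha_j\bL(dt)/Q_j(t)$, where $\alpha_j\ge1/2$ is the normalizing constant. The observed law of $T$ is then $\bL$, and $w\ge\alpha_j\bL([0,a])\ge c_0$ on $[a,b]$. So \eqref{pos} holds.

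Given enrolment and $T=t$, the covariate has density $1+j\lambda(u-\bar u)\Delta(t)/Q_j(t)\le2$ with respect to $\mu$. This gives (b).

The functions $r^{(0)}_\ell$ are constant, and $r_\ell^{(1)}(\chi)=r_\ell^{(0)}+\lambda u(\chi)\int g_\ell'\Delta\,dt$. For the local profile,
\[
h^\beta|u(\chi)-u(\chi')|\le h^\beta\min\{1,d(\chi,\chi')/h\}\le d(\chi,\chi')^\beta,
\]
so (A2) holds for small $\lambda$. For the global profile (A2) is trivial.

Finally, $r^{(0)}\ge b^{-1}/(b^{-2}+\omega a^{-2})=3b/4$. The function $\psi=g_1-r^{(0)}g_2$ therefore satisfies $\int\psi\,dF_0=0$ and $\psi'(y)=(2r^{(0)}-y)/y^3\ge1/(2b^2)$ on $[a,b]$. Hence
\[
r^{(1)}(x)-r^{(0)}=\frac{\lambda\int\psi'\Delta\,dt}{r_2^{(1)}(x)}\ge\frac{\lambda a^2}{2b^2}\int\Delta\,dt,
\]
which proves (a).
\end{proof}

The next lemma combines the two-point method with the total variation argument of robust statistics (see \cite{CGR}), applied conditionally on the baseline data.

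\begin{lemma}\label{lem5}
If $n\operatorname{Var}_\mu(u)\int\Delta^2d\bL\le s$ and $v\le\sqrt{s/(k\phi)}+m/(k\phi)$, then $\mathcal R\gtrsim\int\Delta$.
\end{lemma}

\begin{proof}
For laws $\Pi_0,\Pi_1$ and any event $E$, we have $\mathrm{KL}\ge\Pi_1(E)\log(1/\Pi_0(E))-\log2$. Since $s\ge3$, it follows that
\begin{equation}\label{test}
\mathrm{KL}\le s/4\ \text{ and }\ \Pi_1(E)\ge1/2\quad\Longrightarrow\quad\Pi_0(E)\ge e^{-s/2}/4>e^{-s}.
\end{equation}
Suppose that $\mathcal R<\frac12\lambda\omega\int\Delta$. Then, for some $t<\frac12\lambda\omega\int\Delta$, an estimator has error above $t$ with probability at most $e^{-s}$, in both models and under every $m$-corruption. By (a), an estimate within $t$ of $r^{(1)}(x)$ is not within $t$ of $r^{(0)}(x)$.

\emph{Case $v\le2\sqrt{s/(k\phi)}$.} Let $\Pi_j$ be the law of the clean data in model $j$. By (b), (c) and the chain rule,
\[
\mathrm{KL}\le4\lambda^2s+2k\phi(3\lambda v/\omega)^2\le s/4
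\]
for small $\lambda$. Apply \eqref{test} to the event that the estimate is within $t$ of $r^{(1)}(x)$. This contradicts the error bound in model $0$.

\emph{Case $v\le2m/(k\phi)$.} Given the baseline data, draw independent pairs $(Y_i^0,Y_i^1)$, $i\le k$, from maximal couplings of the two conditional laws in (c). Let $\Pi_j$ be the joint law of the baseline data and these pairs when the baseline data come from model $j$. The same couplings are used for both $j$, so $\mathrm{KL}\le4\lambda^2s\le s/4$. The number $\Xi$ of unequal pairs satisfies
\begin{equation}\label{couple}
\bE_{\Pi_1}\Xi\le6\lambda k\phi v/\omega,
\end{equation}
which is at most $m/4$ for small $\lambda$.

Let $E$ be the event that $\Xi\le m$ and that the estimate computed from $Y^1$ is within $t$ of $r^{(1)}(x)$. Then $\Pi_1(E)\ge3/4-e^{-3}>1/2$, so $\Pi_0(E)>e^{-s}$. Under $\Pi_0$, the baseline data and $Y^0$ form a clean sample from model $0$. The adversary draws $Y^1$ from its conditional law and reports it whenever $\Xi\le m$. This is an $m$-corruption, and on $E$ the error exceeds $t$. We again have a contradiction.
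\end{proof}

Choose $h$ with $h^\beta=\rho/2$. By the definition of $\rho$, we have $\kappa(\sigma_h,v_h)\ge\rho/2$. After scaling down, some admissible $\Delta$ has $\int\Delta=\rho/4$. The local profile has $\operatorname{Var}_\mu(u)\le\phi(h)$, so Lemma~\ref{lem5} applies with $v=v_h$ and gives $\mathcal R\gtrsim\rho$.

The global profile has $\operatorname{Var}_\mu(u)=0$. With $v=\min(1,\eta)$ and $\Delta=(v/2)\one_{(a,b]}$, Lemma~\ref{lem5} gives $\mathcal R\gtrsim\min(1,\eta)$. This completes the proof of Theorem~\ref{th2}. \hfill$\square$

\subsection*{Proof of Theorem \ref{th3}}

The balls of radius $h$ around the chosen points are disjoint, so there are at most $1/\phi_{\mathcal S}(h)$ such points. Apply Lemma~\ref{lem2} at each of them, with $s+\log(1/\phi_{\mathcal S}(h))$ in place of $s$, and take a union bound. The events of Lemma~\ref{lem1} and of \eqref{cells} do not depend on the point and are used only once. By maximality, each $x\in\mathcal S$ is within $2h$ of a chosen point. By (A2), this adds an error $\lesssim h^\beta$. \hfill$\square$

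\subsection*{Proof of Theorem \ref{th4}}

(i) The quantities $p_i$, $K_i$, $\widehat\phi$ and condition \eqref{guard} depend only on the baseline data. If the default value is used, no response has any effect. Otherwise \eqref{guard} and Lemma~\ref{lem1} show that one response changes $\widehat A_\ell$ by $\lesssim1/k$. Clipping and the ratio are Lipschitz.

(ii) Let $(y,y+\theta)$ be a longest gap, and fix $\lambda$ as in Lemma~\ref{lem4}. Define $h$ and $v$ by $\lambda\omega h^\beta=4t$ and $\theta v/4=h^\beta$. Then $v\le1$ when $t\le c\theta$. Use the local profile with $\Delta=(v/2)\one_{(y,y+\theta/2]}$, so that $\int\Delta=h^\beta$.

Since $\int\Delta^2d\bL=0$, the baseline data have the same law in both models. Couple the responses as in Lemma~\ref{lem5}. The targets differ by at least $4t$, so with probability at least $3/4$ the two estimates differ by at least $2t$. They always differ by at most $\gamma\Xi/k$. Taking expectations and using \eqref{couple} gives $t\lesssim\gamma\phi(h)v\lesssim\gamma\phi(h)t/\theta$.

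(iii) The support of $\bL$ contains $[a,b]$ exactly when $\theta=0$. If $\theta>0$, part (ii) shows that $\gamma\to\infty$ along every uniformly consistent sequence.

If $\theta=0$, fix $h$ and $N$ and use the cell weights. Every cell has positive mass under $\bL$. So, with probability tending to $1$, $n\|p\|_\infty$ stays bounded and $D(p)\le(b-a)/N$. By Lemmas~\ref{lem1} and~\ref{lem2}, the error of $\widehat r^{\,E}(x)$ is $\lesssim h^\beta+1/N$ with probability tending to $1$, uniformly over the class. Let $h\to0$ and $N\to\infty$ slowly enough, and use (i). \hfill$\square$

\subsection*{Proofs of Corollaries \ref{cor1} and \ref{cor2}}

Multiples of indicators of intervals inside a longest gap show that
\begin{equation}\label{gap}
\kappa(\sigma,v)\ge\theta v/2.
\end{equation}
Together with \eqref{trivial} and $v_h\ge\min(1,\eta)$, this proves Corollary~\ref{cor1}(i). The Cauchy--Schwarz inequality gives $\kappa(\sigma,v)\le\sigma\sqrt{\mathcal I}$, which with \eqref{trivial} proves (ii).

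For (iii), note that $\kappa(\sigma,v)=\sigma\kappa(1,v/\sigma)$ and that $\kappa(1,\cdot)$ is nondecreasing. Suppose that $\kappa(1,\cdot)\le A<\infty$. Lemma~\ref{lem3} with $v=1$ gives functions $f_\sigma$ with $\|f_\sigma\|\le A$ and $D_{\bL}(f_\sigma)\le3A\sigma$. A weak limit point $f$ as $\sigma\to0$ satisfies $f\,d\bL=dt$ on $(a,b]$. Hence $fl=1$ almost everywhere, and $\mathcal I=\int f^2l\,dt\le A^2$. Therefore $\mathcal I=\infty$ implies $\kappa(1,z)\to\infty$ as $z\to\infty$.

Now fix any $A>0$ and let $h^\beta=A\rho_n$. Then $\sigma_h$ has order $\rho_n$, while $v_h\ge\min(1,\rho_n/\phi(h))$. So $v_h/\sigma_h\to\infty$ and $\kappa(\sigma_h,v_h)/\rho_n\to\infty$. Since $\kappa(\sigma_h,v_h)$ is nonincreasing in $h$, we have $\rho\ge\min\{A\rho_n,\kappa(\sigma_h,v_h)\}$. As $A$ is arbitrary, (iii) follows.

For Corollary~\ref{cor2}, we have $\eta\to\epsilon$, and for large $n$ we have $v_h\ge\frac12\min(1,\epsilon/\phi(h))$ for all $h$. The lower bound then follows from \eqref{gap}. If $\theta=b-a$, the upper bound follows from \eqref{trivial}.

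Otherwise take $\theta<\theta'<b-a$, and cut $(a,b]$ into intervals $I$ with lengths in $[\theta',2\theta']$. Each has positive mass under $\bL$. The function $f$ equal to $|I|/\bL(I)$ on $I$ has $D_{\bL}(f)\le2\theta'$. By \eqref{parts}, $\kappa(\sigma,v)\lesssim\sigma\|f\|+\theta'v$. For fixed $h$, we have $\sigma_h\to0$ and $v_h\to\min(1,\epsilon/\phi(h))$. Let $n\to\infty$, then let $\theta'\downarrow\theta$, and take the infimum over $h$. \hfill$\square$

\subsection*{Proof of Proposition \ref{prop}}

Choose $h$ so that $h^\beta$ is half of the stated infimum, and put $v=h^\beta$. Then $v\le v_h$. Use the models of Lemma~\ref{lem4} with the local profile and $\Delta=v\one_{(a,b]}/(2+2b)$.

For (i), give $T$ the conditional law $\bL(dt)/(2Q_j(t\mid\chi))$ on $[0,b]$, and place the remaining mass beyond $b$. The observed law of $(\X,T)$ is now $\mu\otimes\bL$ in both models. Condition \eqref{pos} and properties (a) and (c) still hold. So the proof of Lemma~\ref{lem5} applies without its first hypothesis.

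For (ii), the likelihood ratio of a whole record is $(dF_1(\cdot\mid\chi)/dF_0)\,Q_0(t)/Q_1(t)$. It differs from $1$ by $\lesssim\lambda v$ if $\chi\in B$, and by $\lesssim\lambda\phi v$ otherwise. The laws of one record thus have $\mathrm{KL}\lesssim\lambda^2\phi v^2$ and total variation distance $\lesssim\lambda\phi v$. The two cases of Lemma~\ref{lem5} apply, with whole records coupled in the second. \hfill$\square$

\begin{thebibliography}{99}\small
\bibitem{Alt} B. Altendji, J. Demongeot, A. Laksaci and M. Rachdi. Functional data analysis: estimation of the relative error in functional regression under random left-truncation model. \emph{J. Nonparametr. Stat.} 30, 2018.
\bibitem{BGO} A. Boucetta, Z. Guessoum and E. Ould-Sa\"id. Functional relative error regression under left truncation and right censoring. arXiv:2311.11622, 2023.
\bibitem{Chan} K. C. G. Chan. Survival analysis without survival data: connecting length-biased and case-control data. \emph{Biometrika} 100, 2013.
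\bibitem{CGR} M. Chen, C. Gao and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46, 2018.
\bibitem{Dem} J. Demongeot, A. Hamie, A. Laksaci and M. Rachdi. Relative-error prediction in nonparametric functional statistics: theory and practice. \emph{J. Multivariate Anal.} 146, 2016.
\bibitem{DGK} I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia and D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228, 2026.
\bibitem{Don} D. L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 1994.
\bibitem{Fan} K. Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39, 1953.
\bibitem{FLTV} F. Ferraty, A. Laksaci, A. Tadj and P. Vieu. Rate of uniform consistency for nonparametric estimates with functional variables. \emph{J. Statist. Plann. Inference} 140, 2010.
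\bibitem{FV} F. Ferraty and P. Vieu. \emph{Nonparametric Functional Data Analysis}. Springer, 2006.
\bibitem{Fet} O. Fetitah, I. M. Almanjahie, M. K. Attouch and A. Righi. Strong convergence of the functional nonparametric relative error regression estimator under right censoring. \emph{Math. Slovaca} 70, 2020.
\bibitem{GJ} R. D. Gill and S. Johansen. A survey of product-integration with a view toward application in survival analysis. \emph{Ann. Statist.} 18, 1990.
\bibitem{HQ} C.-Y. Huang and J. Qin. Semiparametric estimation for the additive hazards model with left-truncated and right-censored data. \emph{Biometrika} 100, 2013.
\bibitem{Jones} M. C. Jones, H. Park, K.-I. Shin, S. K. Vines and S.-O. Jeong. Relative error prediction via kernel regression smoothers. \emph{J. Statist. Plann. Inference} 138, 2008.
\bibitem{Kei} N. Keiding, J. P. Fine, O. H. Hansen and R. Slama. Accelerated failure time regression for backward recurrence times and current durations. \emph{Statist. Probab. Lett.} 81, 2011.
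\bibitem{LS} A. Lewbel and S. M. Schennach. A simple ordered data estimator for inverse density weighted expectations. \emph{J. Econometrics} 136, 2007.
\bibitem{Mas} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1990.
\bibitem{PS} H. Park and L. A. Stefanski. Relative-error prediction. \emph{Statist. Probab. Lett.} 40, 1998.
\bibitem{SY} M. Salibian-Barrera and V. J. Yohai. High breakdown point robust regression with censored data. \emph{Ann. Statist.} 36, 2008.
\bibitem{TJW} W.-Y. Tsai, N. P. Jewell and M.-C. Wang. A note on the product-limit estimator under right censoring and left truncation. \emph{Biometrika} 74, 1987.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{Wu} F. Wu, S. Kim, J. Qin, R. Saran and Y. Li. A pairwise likelihood augmented Cox estimator for left-truncated data. \emph{Biometrics} 74, 2018.
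\bibitem{ZW} P. Zhao and Z. Wan. Robust nonparametric regression under poisoning attack. arXiv:2305.16771, 2023.
\end{thebibliography}

\end{document}
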